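# A Short Analysis of Dynamic Importance Sampling for Sums with Regularly Varying Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupuis, Leder and Wang constructed a nearly asymptotically optimal importance sampling scheme for the tail of a random sum. The summands are independent, identically distributed and non-negative with regularly varying tails, and their number is independent of them and has an exponential moment. We give a short proof of their theorem, including the exact limit of the normalized second moment. The proof is an induction on the number of summands and uses only the definition of regular variation and dominated convergence. It also shows that the cutoff in their algorithm is unnecessary, which answers a question they raised. An appendix replaces the exponential moment by any moment of order greater than $2\alpha+4$, where $\alpha$ is the tail index.

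## 1 Introduction

Consider the problem of estimating $\rho_b=P(X_1+\cdots+X_N>b)$ for large $b$. The $X_i$ are non-negative, independent and identically distributed (iid), their tail $\bar F$ is regularly varying, and $N$ is independent of them. Standard Monte Carlo needs on the order of $1/\rho_b$ samples to reach a given relative error. Importance sampling draws from another distribution and weights each sample by a likelihood ratio, which gives an unbiased estimator $\hat\rho_b$. The ratio $E[\hat\rho_b^2]/\rho_b^2$ is always at least 1. A family of schemes is *nearly asymptotically optimal* if, for each $\varepsilon>0$, one of its members satisfies

$$\lim_{b\to\infty}\frac{E[\hat\rho_b^2]}{\rho_b^2}\le 1+\varepsilon. \tag{1.1}$$

Dupuis, Leder and Wang [5] found such a family when $E[z^N]<\infty$ for some $z>1$. Their main result [5, Theorem 4.1] computes the limit of $E[\hat\rho_b^2]/\bar F(b)^2$. Its proof rests on weak convergence of rescaled measures on $\mathbb R_+^n$ and a case-by-case bound on the likelihood ratio. Hult and Svensson [8] extended this method to other mixtures and to real-valued summands, for a fixed number of summands with a regularly varying density. For the scheme of [5] they derive the upper bound and refer to [5] for equality.

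A second approach uses Lyapunov inequalities. Blanchet and Glynn [3, Theorem 2] show that the second moment of a Markovian importance sampling estimator solves a linear first-step equation, and they bound it by supersolutions. Blanchet and Li [4] use such inequalities to prove bounded relative error for a different sampler, which applies to subexponential summands and light-tailed $N$.

We also start from the first-step equation, but we pass to the limit in it directly. For the scheme of [5] it has two terms, each a one-dimensional integral with an elementary limit. The same equation supplies the bound needed for random $N$, through the inductive device behind Kesten's bound on convolution tails [1, page 255, Lemma 1.8]. The algorithm, its weights and the limit formula are due to [5]. What we add is the proof and the weaker hypotheses it permits. No result from the references is used in the proofs.

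Section 2 defines the sampling distributions and derives the equation. Section 3 treats a fixed number of summands, and Section 4 proves the main theorem. Section 5 compares the proof with the earlier ones. The Appendix, which is not needed for the main theorem, treats $N$ with polynomial moments.

## 2 Problem setup

Let $X,X_1,X_2,\ldots$ be iid and non-negative. Write $S_n\doteq X_1+\cdots+X_n$, and let $\mu_n$ be the law of $(X_1,\ldots,X_n)$. No density is required. We assume that $\bar F(x)\doteq P(X>x)$ is positive and that, for some $\alpha>0$,

$$\lim_{b\to\infty}\frac{\bar F(tb)}{\bar F(b)}=t^{-\alpha}\quad\text{for all }t>0. \tag{2.1}$$

It follows that for $t\in(0,1)$ and $y\ge0$,

$$D(t)\doteq\sup_{b\ge0}\frac{\bar F(tb)}{\bar F(b)}<\infty,\qquad \lim_{b\to\infty}\frac{\bar F(b-y)}{\bar F(b)}=1. \tag{2.2}$$

Indeed, the first ratio has a finite limit and is at most $1/\bar F(b_0)$ on any interval $[0,b_0]$. For large $b$ the second ratio lies between 1 and the first, and $t$ can be taken arbitrarily close to 1.

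### 2.1 The sampling distributions

Fix $a\in(0,1)$ and weights $p_n,q_n>0$ with $p_n+q_n=1$ for $n\ge2$. The distribution $\nu_n^b$ of [5] can be defined recursively, for all $b\in\mathbb R$, as follows.

- If $b<0$, the threshold has already been crossed, and $\nu_n^b=\mu_n$.
- If $b\ge0$ and $n=1$, then $\nu_1^b$ is the law of $X$ given $X>b$.
- If $b\ge0$ and $n\ge2$, the first coordinate $x$ is drawn from the law of $X$ with probability $p_n$, and from the law of $X$ given $X>ab$ with probability $q_n$. The other coordinates are then drawn from $\nu_{n-1}^{b-x}$.

Our weights are indexed by the number of steps that remain, so $p_{i,n}$ in [5] is $p_{n-i+1}$ here. The *optimal weights* of [5] become

$$p_n=\frac{v_{n-1}}{v_n},\quad q_n=\frac{r}{v_n},\qquad\text{where } r\doteq a^{-\alpha/2},\quad v_n\doteq 1+(n-1)r. \tag{2.3}$$

Since $r>1$, we have $v_n\le nr$.

### 2.2 A recursion for the second moment

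On the set where the coordinates sum to more than $b$, the measure $\mu_n$ is absolutely continuous with respect to $\nu_n^b$. The importance sampling estimator of $P(S_n>b)$ is therefore unbiased, and its second moment is

$$m_n(b)\doteq E\left[I_{\{S_n>b\}}\frac{d\mu_n}{d\nu_n^b}(X_1,\ldots,X_n)\right].$$

By definition, $m_1=\bar F^2$, and $m_n(b)=1$ for $b<0$.

For bounded measurable $g$ and $b\ge0$, put

$$Ag(b)\doteq E[g(b-X);\,X\le ab],\qquad Bg(b)\doteq E[g(b-X);\,X>ab].$$

Let $n\ge2$ and $b\ge0$. The likelihood ratio is the product of the factor $(p_n+q_nI_{\{X_1>ab\}}/\bar F(ab))^{-1}$ and the likelihood ratio for $n-1$ steps with threshold $b-X_1$. Conditioning on $X_1$ gives

$$m_n(b)=\frac1{p_n}\,Am_{n-1}(b)+\frac{\bar F(ab)}{p_n\bar F(ab)+q_n}\,Bm_{n-1}(b). \tag{2.4}$$

Both coefficients are at most $1/p_n$, as is usual for a defensive mixture [7]. Hence, by induction,

$$0\le m_n(b)\le\frac1{p_2\cdots p_n}\quad\text{for all }b\in\mathbb R. \tag{2.5}$$

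## 3 Asymptotic performance for fixed $n$

### 3.1 Passage to the limit

**Proposition 3.1** *Assume (2.1). For any $a$ and any weights as in Section 2.1, and every $n\ge1$, the limit $J_n\doteq\lim_{b\to\infty}m_n(b)/\bar F(b)^2$ exists and is given by*

$$J_1=1,\qquad J_n=\frac{J_{n-1}}{p_n}+\frac{a^{-\alpha}}{q_n}\quad(n\ge2). \tag{3.1}$$

The proof needs one lemma, which handles the two integrals in (2.4). The way they are split is familiar from the study of convolution tails [6, Section VIII.8].

**Lemma 3.2** *Let $g:\mathbb R\to[0,\infty)$ be bounded and measurable, with $g=1$ on $(-\infty,0)$ and $g(b)/\bar F(b)^2\to J<\infty$ as $b\to\infty$. Then*

$$\lim_{b\to\infty}\frac{Ag(b)}{\bar F(b)^2}=J,\qquad\lim_{b\to\infty}\frac{Bg(b)}{\bar F(b)}=1.$$

*Proof.* The hypotheses give a constant $C$ with $g\le C\bar F^2$ on $\mathbb R$. By (2.2), the random variable $g(b-X)I_{\{X\le ab\}}/\bar F(b)^2$ is at most $CD(1-a)^2$ and tends to $J$ for each value of $X$. Dominated convergence gives the first limit.

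The event $\{X>b\}$ contributes exactly $\bar F(b)$ to $Bg(b)$. Fix $t\in(a,1)$ and split the remaining range $ab<X\le b$ at $tb$. This gives

$$0\le Bg(b)-\bar F(b)\le C\bar F((1-t)b)^2+C\big(\bar F(tb)-\bar F(b)\big).$$

After division by $\bar F(b)$, the right side tends to $C(t^{-\alpha}-1)$ by (2.1). Letting $t\uparrow1$ gives the second limit. ■

*Proof of Proposition 3.1.* The case $n=1$ holds because $m_1=\bar F^2$. If the claim holds for $n-1$, then by (2.5) the lemma applies to $g=m_{n-1}$. Divide (2.4) by $\bar F(b)^2$ and let $b\to\infty$. The first term tends to $J_{n-1}/p_n$. Since $\bar F(ab)\to0$ and $\bar F(ab)/\bar F(b)\to a^{-\alpha}$, the second tends to $a^{-\alpha}/q_n$. ■

### 3.2 Solution of the limit recursion

**Corollary 3.3** *For the weights (2.3), $J_n=v_n^2=\big((n-1)a^{-\alpha/2}+1\big)^2$. For the same $a$, no other weights give a smaller value.*

*Proof.* We have $J_1=v_1^2$. If $J_{n-1}=v_{n-1}^2$, then (2.3) and (3.1) give $J_n=v_{n-1}v_n+rv_n=v_n^2$. For general weights, the Cauchy–Schwarz inequality applied to (3.1) gives $\sqrt{J_n}\ge\sqrt{J_{n-1}}+r$, and so $\sqrt{J_n}\ge v_n$. ■

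## 4 Near asymptotic optimality for random $N$

Let $N$ take values in $\mathbb N=\{1,2,\ldots\}$ and be independent of the summands. Write $s_n\doteq P(N=n)$, and suppose that $c\doteq E[N]$ is finite.

**The algorithm of [5].** Choose $a_0,a_1\in(0,1)$ and $K\in\mathbb N\cup\{\infty\}$. Set $a(n)\doteq a_0$ for $n\le K$ and $a(n)\doteq a_1$ for $n>K$.

- Select the number of summands, taking the value $n$ with probability $ns_n/c$.
- Draw $(\tilde X_1,\ldots,\tilde X_n)$ from $\nu_n^b$, using $a=a(n)$ and the corresponding weights (2.3) throughout the sample.
- Return $\displaystyle\hat\rho_b\doteq I_{\{\tilde X_1+\cdots+\tilde X_n>b\}}\,\frac cn\,\frac{d\mu_n}{d\nu_n^b}(\tilde X_1,\ldots,\tilde X_n)$.

The estimator is unbiased. Theorem 4.1 of [5] is the case $K<\infty$ and $a_1<1-z^{-1/\alpha}$ of the following result.

**Theorem 4.1** *Assume (2.1), and that $E[z^N]<\infty$ for some $z>1$. Then for all $a_0,a_1\in(0,1)$ and $K\in\mathbb N\cup\{\infty\}$,*

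$$\lim_{b\to\infty}\frac{E[\hat\rho_b^2]}{\bar F(b)^2}=\sum_{n\le K}\frac{cs_n}{n}\Big((n-1)a_0^{-\alpha/2}+1\Big)^2+\sum_{n>K}\frac{cs_n}{n}\Big((n-1)a_1^{-\alpha/2}+1\Big)^2. \tag{4.1}$$

*Given $\varepsilon>0$ and $a_1\in(0,1)$, this limit is at most $(1+\varepsilon)c^2$ whenever $a_0$ is close enough to 1 and $K$ is large enough.*

The theorem implies (1.1). Indeed, $P(S_n>b)\ge1-(1-\bar F(b))^n$, so Fatou's lemma gives $\liminf\rho_b/\bar F(b)\ge c$. Since $\rho_b^2\le E[\hat\rho_b^2]$ and $\varepsilon$ is arbitrary, the theorem gives $\limsup\rho_b/\bar F(b)\le c$. Thus $\rho_b/\bar F(b)\to c$, and (1.1) follows.

**Remark 4.1** In [5, Remark 4.1] the authors ask whether one can take $K=\infty$ and use a single parameter $a_0\in(0,1)$. Theorem 4.1 shows that one can. In that case the limit in (1.1) is at most $a_0^{-\alpha}$, so $a_0=(1+\varepsilon)^{-1/\alpha}$ works for every $N$ with an exponential moment. We are not aware of an earlier answer.

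To sum the limits of Section 3 over $n$, we need one bound.

**Lemma 4.2** *Fix $a\in(0,1)$ and use the weights (2.3). For each $\lambda>1$ there is $C<\infty$ such that $m_n(b)\le Cn^3\lambda^n\bar F(b)^2$ for all $n\ge1$ and $b\ge0$.*

*Proof.* Put $u_n\doteq m_n/v_n$. The right side of (2.5) telescopes to $v_n$. Hence $u_n\le1$ and $Bm_{n-1}(b)\le nr\bar F(ab)$. Divide (2.4) by $v_n$ and use $v_np_n=v_{n-1}$ and $v_nq_n=r$ to obtain

$$u_n(b)\le Au_{n-1}(b)+n\bar F(ab)^2,\qquad n\ge2,\ b\ge0. \tag{4.2}$$

By Lemma 3.2 with $g=\bar F^2$, there is $b_0\ge0$ such that $A(\bar F^2)\le\lambda\bar F^2$ on $[b_0,\infty)$. Let $M\doteq\max\{D(a)^2,\bar F(b_0)^{-2}\}$. We show by induction that

$$u_n(b)\le Mn^2\lambda^n\bar F(b)^2\quad\text{for all }b\ge0.$$

This holds for $n=1$, since $u_1=\bar F^2$. It holds for every $n$ when $b\le b_0$, since the right side is then at least 1. For $n\ge2$ and $b>b_0$, inequality (4.2) and the induction hypothesis give

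$$u_n(b)\le M\big((n-1)^2\lambda^n+n\big)\bar F(b)^2\le Mn^2\lambda^n\bar F(b)^2.$$

Since $v_n\le nr$, the lemma holds with $C=rM$. ■

*Proof of Theorem 4.1.* Write $m_n(b;a)$ to show the dependence on $a$. Conditioning on the number of summands selected gives

$$\frac{E[\hat\rho_b^2]}{\bar F(b)^2}=\sum_{n=1}^\infty\frac{cs_n}{n}\,\frac{m_n(b;a(n))}{\bar F(b)^2}. \tag{4.3}$$

Take $\lambda\in(1,z)$ and apply Lemma 4.2 with $a=a_0$ and with $a=a_1$. Uniformly in $b\ge0$, the $n$th term is at most a constant times $n^2\lambda^ns_n$, which is summable because $E[z^N]<\infty$. Dominated convergence and Corollary 3.3 now give (4.1).

Finally, $v_n\le nr$ shows that the right side of (4.1) is at most

$$a_0^{-\alpha}c^2+a_1^{-\alpha}c\sum_{n>K}ns_n.$$

For fixed $a_1$, this tends to $c^2$ as $a_0\uparrow1$ and $K\to\infty$. ■

## 5 Comparison with earlier proofs

For fixed $n$, the arguments of [5] and [8] have three parts. They identify the weak limit of the rescaled $n$-dimensional law, they bound the normalized likelihood ratio on every path that crosses the threshold, and they establish uniform convergence on suitable sets of paths. Lemma 3.2 replaces all three. The saving comes from integrating out the later steps first. Their whole effect is then contained in the single function $m_{n-1}$, whose behavior is known by induction. Neither the subexponential property nor the uniform convergence theorem for regularly varying functions is needed.

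For random $N$, the summation (4.3) and the final choice of parameters follow [5], but the dominating sequence is different. In [5] it comes from the worst path, on which the distance to the threshold shrinks by the factor $1-a$ at every step, combined with the bounds of Kesten and Potter. That estimate grows at least as fast as $(1-a)^{-\alpha n}$, which is why a cutoff and a small $a_1$ are required there. Inequality (4.2) averages over the step instead, and so allows any growth rate $\lambda>1$.

## Appendix

Here we show that (4.2) also gives a bound that is polynomial in $n$.

**Proposition A.1** *The conclusions of Theorem 4.1 remain true if the condition $E[z^N]<\infty$ is replaced by $E[N^\kappa]<\infty$ for some $\kappa>2\alpha+4$.*

*Proof.* Fix $a\in(0,1)$, and put $G(x)\doteq\bar F(ax)^2$ and $d\doteq(1-a)/2$. Since $u_1\le G$, iteration of (4.2) gives, for $b\ge0$ and with $S_0=0$,

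$$u_n(b)\le n\sum_{k=0}^{n-1}A^kG(b)\le n\sum_{k=0}^{n-1}E\big[G(b-S_k);\,X_1,\ldots,X_k\le ab\big].$$

If $X_1,\ldots,X_k\le ab$ and at most one of them exceeds $db/n$, then $b-S_k\ge db$. The probability that at least two exceed $db/n$ is at most $\binom k2\bar F(db/n)^2$. Since $G\le1$, each expectation above is at most

$$\bar F(adb)^2+\binom k2\bar F(db/n)^2\le n^2\bar F(adb/n)^2.$$

Therefore

$$m_n(b)\le rD(ad)^2\,n^5\,\bar F(b/n)^2. \tag{A.1}$$

We now need a form of Potter's bound [2, Theorem 1.5.6], which we derive. Let $\gamma\doteq(\kappa-4)/2>\alpha$. By (2.1) there is $b_1$ such that $\bar F(b/2)\le2^\gamma\bar F(b)$ for $b\ge b_1$. Then, for all integers $j\ge0$ and all $b\ge0$,

$$\bar F(2^{-j}b)\le2^{j\gamma}\,\bar F(b)/\bar F(b_1).$$

This is immediate if $j=0$ or $b\le b_1$, and otherwise it follows from the case $j-1$ applied at $b/2$. Choosing $j$ with $n\le2^j<2n$ gives $\bar F(b/n)\le(2n)^\gamma\bar F(b)/\bar F(b_1)$.

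By (A.1), $m_n(b)/\bar F(b)^2$ is thus at most a constant times $n^{\kappa+1}$. The $n$th term of (4.3) is then at most a constant times $n^\kappa s_n$, which is summable. The rest of the proof of Theorem 4.1 is unchanged. ■

We do not claim that the exponent $2\alpha+4$ is best possible.
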